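# Label Shielding: Identifying Discrete Causal Node Features from One Graph without Environment Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Node-level out-of-distribution (OOD) generalization requires separating causal from spurious features on one graph, usually without environment labels. For independent samples this is impossible in general. We show that message passing in the label mechanism can make it possible, even if every node has its own hidden environment and the environments are arranged adversarially.

In our model, features and labels are finite-valued with positive probabilities. Causal and spurious features are entangled in an unknown way, and spurious features depend on labels within $m$ hops. Environments act only on spurious features and are independent of causal features and labels. Conditioning on neighboring labels then cuts spurious features off from distant labels. We turn this into a procedure, **Iterated Label Shielding (ILS)**. Given the distribution, it recovers the invariant predictor whenever any rule can do so for all spurious mechanisms.

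Our main theorem shows that no finite belt of labels cuts off the causal features. It assumes i.i.d. causal features and a graph containing a large enough ball of a regular tree of even degree. It holds for *every* message-passing network that pools each node symmetrically with its neighbors in the first layer and distinguishes constant inputs. On arbitrary graphs of large diameter, the conclusion holds for almost all weights of a tanh GCN. With i.i.d. causal features and probabilities bounded below, one labeled graph with many copies of a suitable neighborhood gives exact recovery with high probability.

## 1 INTRODUCTION

A predictor that uses effects of the label can fail when the environment changes. Invariant learning tries to detect such features by comparing training environments (Arjovsky et al., 2019; Krueger et al., 2021). In node classification, the data are usually one graph whose environments are not recorded. Without environment labels, causal and spurious features of independent samples can be indistinguishable (Lin et al., 2022; Chen et al., 2023).

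The paper *Improved Invariant Learning for Node-level Out-of-distribution Generalization on Graphs* [LoRe] studies the model
$$Y=\tilde A^kX_1+n_1,\qquad X_2=\tilde A^mY+n_2+\epsilon^e .$$
Causal features propagate $k$ hops to form labels, and labels propagate $m$ hops to form spurious features. That paper proposes neighboring labels as a substitute for environment labels. Its identification result, however, uses known environments and two scalar features that are already separated. This leaves open whether neighboring labels can identify the causal features when nothing is known about the environments.

We answer this question for a nonlinear, discrete version of the model. The labels near a node play two roles. For a spurious feature they are mediators, so conditioning on them removes its dependence on distant labels. For a causal feature they are colliders, so conditioning on them can create such dependence. The difficulty is to show that this second dependence survives more than $m$ hops, since a nonlinear network might cancel it exactly.

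We make four contributions, all in the model of Section 3.1.

1. ILS never retains a spurious feature, and its output does not depend on the environments. It recovers the invariant predictor from the distribution whenever any rule can do so for all spurious mechanisms (Section 3.2).
2. For i.i.d. causal features on a large regular tree-like ball, exact cancellation forces an identity on *all* finite regular multigraphs. In even degree, this rules out cancellation for every network, of any depth, that has a GCN-type first layer and distinguishes constant inputs (Section 3.4).
3. On every graph of large diameter, cancellation is confined to a null set of tanh GCN weights and homophily parameters (Section 3.4).
4. For i.i.d. causal features and probabilities bounded below, we prove recovery from one labeled graph, uniformly over all arrangements of hidden environments (Section 4).

## 2 PROBLEM FORMULATION

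Let $G$ be a fixed simple graph on a set $V$ of $N$ nodes, and let $\tilde A=(D+I)^{-1/2}(A+I)(D+I)^{-1/2}$ be its normalized adjacency matrix. Write $B_r(T)$ for the nodes within distance $r$ of $T\subseteq V$. Node $v$ has a feature $X_v\in\mathcal X$ and a label $Y_v\in\mathcal Y$. Both sets are finite, of arbitrary size.

An *encoder* is a map on $\mathcal X$, applied node by node. We identify encoders that partition $\mathcal X$ into the same *cells*. The causal feature is $C_v=\phi(X_v)$ for an unknown surjection $\phi:\mathcal X\to\mathcal C$. All other information in $X_v$ is spurious.

The law $p_v(\cdot\mid C)$ of $Y_v$ given the causal features persists at test time, while the feature distributions may change. The goal is to recover the *invariant predictor*
$$f_v(y\mid x)=p_v(y\mid\phi(x)).$$

## 3 A THEORETICAL ANALYSIS

### 3.1 MODEL SETUP

Causal features and labels are generated by
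$$C\sim\mu,\qquad P(Y=y\mid C)=\prod_{v}p_v(y_v\mid C),\tag{1}$$
where $p_v$ depends only on $C_{B_k(v)}$. Every value of $(X,Y)$ has positive probability.

**Assumption 3.1.** ***(Spurious features have depth $m$)*** *For every $T\subseteq V$, the law of $X_T$ given $(C,Y)$ depends only on $(C_T,Y_{B_m(T)})$.*

The main example is a hidden environment variable $E$, with any distribution, that is independent of $(C,Y)$. Given $(C,Y,E)$, the features are drawn independently from
$$X_v\sim q_{v,E}(\cdot\mid C_v,Y_{B_m(v)})\quad\text{on }\phi^{-1}(C_v).\tag{2}$$
Averaging over $E$ gives Assumption 3.1.

**Remark.**

1. The kernels in (2) are arbitrary. There may be one environment or $N$ of them. They may follow communities, degrees or an adversarial pattern, and may correlate spurious features at any distance.
2. The depths $k$ and $m$ play the same roles as in [LoRe]. No relation between them is assumed, and the learner needs only upper bounds.

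### 3.2 NEIGHBORING LABELS SHIELD SPURIOUS FEATURES

Fix a *window* $W\subseteq V$, and call $T$ *admissible* if $B_m(T)\subseteq W$. For an encoder $\kappa$, put
$$Z_T^\kappa=\big(\kappa(X)_{W\setminus T},\ Y_{W\setminus B_m(T)}\big).$$
Consider predicting $Z_T^\kappa$ from the features on $T$ and the labels around $T$. The effect of replacing $x$ by $x'$ on this task is
$$\Delta_\kappa(x,x')=\max\big|P(Z^\kappa_T=z\mid x_T,y_{B_m(T)})-P(Z^\kappa_T=z\mid x'_T,y_{B_m(T)})\big|.\tag{3}$$
The maximum is over admissible $T$, all $z$ and $y_{B_m(T)}$, and all $x_T,x_T'$ that agree except at one node, where they equal $x$ and $x'$.

ILS starts from the constant encoder $\kappa_0$ and sets
$$\kappa_{t+1}(x)=\kappa_{t+1}(x')\iff\kappa_t(x)=\kappa_t(x')\ \text{ and }\ \Delta_{\kappa_t}(x,x')=0.\tag{4}$$
Thus the first round predicts distant labels, and later rounds also predict the features retained so far. Let $\kappa^\star$ be the limit. Let $\rho^\star$ be the encoder on $\mathcal C$ obtained by running the same procedure on $(C,Y)$.

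**Proposition 3.2.** ***(ILS never uses spurious features)*** *Under Assumption 3.1, ILS stabilizes within $|\mathcal C|-1$ rounds and $\kappa^\star=\rho^\star\circ\phi$. For every admissible $T$,*
$$C_T\ \perp\ \big(\rho^\star(C)_{W\setminus T},Y_{W\setminus B_m(T)}\big)\ \Big|\ \rho^\star(C)_T,\ Y_{B_m(T)}.\tag{5}$$

The proof is in Appendix A.1. We say that ILS *succeeds* if every $p_v(\cdot\mid c)$ depends on $c$ only through $\rho^\star(c)$.

**Theorem 3.3.** ***(ILS succeeds whenever any rule can)*** *Fix $G,m,\mu,p$, and take $W=V$.*

1. *If ILS succeeds, then every model satisfying (1) and Assumption 3.1 has*
$$f_v(y\mid x)=P\big(Y_v=y\mid\kappa^\star(X)=\kappa^\star(x)\big).$$
2. *Otherwise, two such models have the same law of $(X,Y)$ and different invariant predictors.*

The proof is in Appendix A.2.

### 3.3 FAILURE CASES FOR EVERY ALGORITHM

The classification analogue of the mechanism in [LoRe] is *linear propagation*:
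$$p_v(\cdot\mid c)=\operatorname{softmax}\big((\tilde A^k\psi(c))_v\big),\qquad\psi:\mathcal C\to\mathbb R^{\mathcal Y}.\tag{6}$$

**Proposition 3.4.** ***(Three obstructions)*** *For $W=V$, the encoder $\rho^\star$ is constant in each of these cases:*

1. *$k=0$ and the $C_v$ are independent.*
2. *$G$ is connected and $m$ is at least its diameter.*
3. *$m\ge k$, the mechanism is (6), and $\mu(c)\propto\prod_v\sum_y\exp\big((\tilde A^k\psi(c))_{v,y}\big)$.*

The proof is in Appendix A.3. In these cases Theorem 3.3(2) applies to every nonconstant mechanism. A general positive result therefore needs message passing, a graph wider than the spurious depth, and some restriction on $\mu$.

### 3.4 CAUSAL FEATURES PASS THROUGH THE SHIELD

A *message-passing network* of depth $k\ge1$ computes
$$h_v^{0}=c_v,\qquad h_v^{l}=\Psi_l\big(h_v^{l-1},\{\!\{h_u^{l-1}:u\sim v\}\!\}\big),\qquad p_v(\cdot\mid c)=h_v^{k}.\tag{7}$$
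The maps $\Psi_l$ are arbitrary, except that $\Psi_k$ returns a positive probability vector. The network also runs on multigraphs, where neighbors are counted with multiplicity and a loop counts twice.

**Assumption 3.5.** ***(One tree-like ball)*** *The $C_v$ are i.i.d. with law $\mu_0$. Put $r=2m+6k$. For some node $o$ and some $d\ge2$, the rooted subgraph induced on $B_r(o)$ is the radius-$r$ ball of the $d$-regular tree. The mechanism is given by (7) at the nodes of $B_{r-k-1}(o)$, and $W\supseteq B_{r+m}(o)$.*

The rest of the graph is arbitrary. For $d=2$, the ball is a path.

Call the first layer *GCN-type* if $\Psi_1$ is symmetric in all $d+1$ of its arguments. On a regular ball this holds for GCN, SGC, and sum, mean or max aggregation with self-loops. Say that the network *distinguishes constant inputs* if, on $d$-regular graphs, the inputs $c\equiv a$ and $c\equiv b$ give different outputs whenever $a\ne b$.

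**Theorem 3.6.** ***(Main theorem: no causal feature is lost)*** *Suppose Assumptions 3.1 and 3.5 hold.*

1. *If $d$ is even, the first layer is GCN-type, and the network distinguishes constant inputs, then $\kappa^\star=\phi$.*
2. *If the mechanism is (6), then ILS succeeds for every $d\ge2$ and every $\psi$.*

No further genericity or faithfulness condition is needed. The theorem follows from an identity that holds for every network (7).

**Proposition 3.7.** ***(Covering identity)*** *Suppose Assumption 3.5 holds, and let $U$ be a cell of $\rho^\star$. On a finite $d$-regular multigraph $H$ with $|H|$ vertices, draw features i.i.d. from $\mu_0(\cdot\mid U)$ and then draw labels from the network. There are numbers $\lambda_y>0$, not depending on $H$, such that*
$$P_H(\text{every label equals }y)=\lambda_y^{|H|}.\tag{8}$$

The proofs are in Appendices A.4 and A.5. The multigraph $H$ need not occur in $G$. A conditional independence at long range on a tree thus constrains the network on the smallest graphs, where it can be evaluated directly. Part 1 of Theorem 3.6 comes from comparing a clique with a single vertex carrying loops.

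If a null set of parameters is excluded, neither the tree nor the independence of causal features is needed. Consider a real-analytic family $(\mu_\theta,p_\theta)$ of positive models (1), indexed by a connected open subset of a Euclidean space. Call it *rich* if it contains, for arbitrarily small $\varepsilon>0$, the model with a fixed i.i.d. law and
$$p_v(\cdot\mid c)=\operatorname{softmax}\Phi_v(\varepsilon\psi(c)),\qquad\Phi_v(z)=(\tilde A^kz)_v+O(\|z\|^3).\tag{9}$$
Here $\psi:\mathcal C\to\mathbb R^{\mathcal Y}$ is a fixed injection whose values have coordinate sum zero, and $\Phi_v$ is a fixed analytic function of $z_{B_k(v)}$.

For example, $k$-layer tanh GCNs with a free embedding of $\mathcal C$ and width at least $|\mathcal Y|$ form a rich family. The law $\mu_\theta$ may be a fixed i.i.d. law, or a Potts model with a free homophily parameter.

**Theorem 3.8.** ***(Arbitrary graphs, almost all parameters)*** *Let $k\ge1$. Suppose some node is at distance $m+2k$ from a node $o$, and $W\supseteq B_{m+2k}(o)$. For almost every $\theta$ in a rich family, $\kappa^\star=\phi$ for all spurious mechanisms satisfying Assumption 3.1.*

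The proof is in Appendix A.6.

## 4 LOCALIZED ILS: LEARNING FROM ONE GRAPH

### 4.1 POOLING WINDOWS ACROSS UNKNOWN ENVIRONMENTS

One graph does not reveal the law of $(X,Y)$, because each kernel in (2) may be used only once. However, mixing windows from different environments produces another hidden environment, and Proposition 3.2 is insensitive to that.

Fix $R\ge k$. Choose nodes $o_1,\dots,o_n$ whose rooted balls of radius $R+m+k+1$ are disjoint and isomorphic. We require the mechanism on the windows $B_R(o_i)$ to respect these isomorphisms, as a GNN does. Identify the windows with one template $W$, rooted at $o$. Localized ILS has three steps.

1. Form the empirical law $\hat P$ of the $n$ labeled windows.
2. Start from the constant encoder. In each round, link $x,x'$ if they share a cell and their empirical discrepancy (3) is at most $\tau=n^{-1/4}$. Take connected components as the new cells. Let $\hat\kappa$ be the limit.
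3. Let $\hat f$ be the empirical conditional law of $Y_o$ given $\hat\kappa(X)_{B_k(o)}$.

Conditional probabilities on unobserved events are set arbitrarily.

### 4.2 FINITE-SAMPLE GUARANTEE

Let $\gamma$ be the smallest nonzero discrepancy met by ILS on the law of $(C_W,Y_W)$, with $\gamma=1$ if there is none. It does not depend on the environments.

**Theorem 4.1.** ***(Recovery under any arrangement of environments)*** *Let the $C_v$ be i.i.d., and let $X$ follow (2). Suppose all probabilities in $\mu_0$, $p_v$ and $q_{v,E}$ are at least $\eta$. There are $c_1,c_2>0$, depending only on $\eta,|W|,|\mathcal X|,|\mathcal Y|$, such that with probability at least $1-c_1e^{-c_2\sqrt n}$:*

1. *$\hat\kappa$ is a function of $\phi$.*
2. *If $n>(2/\gamma)^4$, then $\hat\kappa=\kappa^\star$.*

*If $n>(2/\gamma)^4$ and ILS succeeds, then outside an additional event of probability $\delta\in(0,1)$,*
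$$\max_{x,y}|\hat f(y\mid x)-f_o(y\mid x)|\le c_1\sqrt{\log(2/\delta)/n}.$$

The last bound is uniform in $x$. It therefore holds under every test distribution of the features, at nodes with the neighborhood type of $o$.

**Corollary 4.2.** ***(One large graph suffices)*** *Fix $d$, $m$, $\phi$, the i.i.d. law $\mu_0$ and the network. Let $X$ follow (2) with $q_{v,E}\ge\eta$. Suppose one of the following holds.*

1. *The degree $d$ and the network are as in Theorem 3.6(1). The graph is $d$-regular, and at least half of its balls of radius $4m+7k+1$ are trees.*
2. *The graph is connected with degrees at most $d$. The network is a tanh GCN as in Section 3.4, with weights outside a null set that does not depend on the graph.*

*Then windows can be chosen from $G$ alone so that, for $N\ge N_0$, we have $\hat\kappa=\phi$ with probability at least $1-e^{-c\sqrt N}$. The constants $N_0$ and $c>0$ depend on neither the graph nor the environments.*

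The proofs are in Appendix A.7. Random $d$-regular graphs satisfy the first graph condition with probability tending to one.

## 5 RELATED WORK

### 5.1 INVARIANT LEARNING WITHOUT ENVIRONMENT LABELS

Lin et al. (2022) and Chen et al. (2023) prove impossibility results for independent samples. Their positive results use auxiliary information or assumptions on variation across environments. The exchange of causal and spurious coordinates in Theorem 3.3(2) follows their idea.

Among recent results, Yang et al. (2026) identify a causal regression function from one distribution under additive noise and an orthogonality condition. Qiu et al. (2026) assume that non-causal features are independent of the label given the causal ones, which excludes the effects of labels studied here.

### 5.2 NODE-LEVEL GENERALIZATION AND DEPENDENT DATA

The closest works are [LoRe] and its later version (Wang et al., 2024). We take from them the two-depth model and the idea of using neighboring labels. The later version supports its method without environment labels by a PAC-Bayes bound, which does not establish identification. EERM (Wu et al., 2022) instead generates artificial environments.

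Maier et al. (2013) and Arbour et al. (2016) use dependence between linked units to orient causal relations between observed attributes. Morioka and Hyvärinen (2024) identify latent variables from grouped observations, using pairwise potentials and independent replicates. Here the causal attribute is latent, hidden environments confound the spurious features at any range, and there is one sample.

Several of our tools have precedents. Iteration (4) is partition refinement, as in Moore (1956). Using labels as inputs to predict other labels appears in Shi et al. (2021). For $d=2$, the algebra behind Proposition 3.7 is the classical fact that a matrix with a rank-one power has only one nonzero eigenvalue. A related obstruction is Schramm's theorem on finitely dependent hidden-Markov colorings, presented by Holroyd and Liggett (2016). The change of basis on edges in Appendix A.4 is a gauge transformation in the sense of Chertkov and Chernyak (2006).

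## 6 CONCLUSION

In the model studied here, neighboring labels can replace environment labels. They block spurious features at a finite distance, and under the conditions of Theorem 3.6(1) or 3.8 they block no causal feature.

The results require finite alphabets, fully labeled windows, and training environments that do not shift the causal features. The finite-sample constants grow at least exponentially with the window size, so they establish learnability and not practical efficiency. For nonlinear networks we treat odd degrees and irregular neighborhoods only generically. Whether Theorem 3.6(1) extends to odd degrees remains open.

## A PROOFS

### A.1 PROOF OF PROPOSITION 3.2

For admissible $T$, Assumption 3.1 gives
$$X_T\perp(C_W,Y_W)\mid C_T,\ Y_{B_m(T)}.\tag{10}$$
Suppose $\kappa=\rho\circ\phi$. Then $Z_T^\kappa$ is a function of $(C_W,Y_W)$. By (10), conditioning on $X_T=x_T$ in (3) has the same effect as conditioning on $C_T=\phi(x_T)$. Since $\phi$ is onto,
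$$\Delta_{\rho\circ\phi}(x,x')=\Delta_\rho(\phi(x),\phi(x')),\tag{11}$$
where the right side is computed from $(C,Y)$.

Induction gives $\kappa_t=\rho_t\circ\phi$ for all $t$, where $\rho_t$ are the iterates for $(C,Y)$. A partition of $\mathcal C$ can be strictly refined at most $|\mathcal C|-1$ times. At the limit, $\Delta_{\rho^\star}$ vanishes within each cell. Changing the coordinates of $c_T$ one at a time within their cells gives (5). ∎

### A.2 PROOF OF THEOREM 3.3

If $p_v$ is a function of $\rho^\star(C)=\kappa^\star(X)$, part 1 follows from the tower property.

Otherwise, let $C'$ be a conditionally independent copy of $C$ given $(\rho^\star(C),Y)$. Put
$$X_v=(C_v,C'_v),\qquad\mathcal X=\{(a,b):\rho^\star(a)=\rho^\star(b)\}.$$
Every value of $(X,Y)$ has positive probability. By (5), the law of $C'_T$ given $(C,Y)$ depends only on $(\rho^\star(C)_T,Y_{B_m(T)})$. So Assumption 3.1 holds when $\phi$ is the first coordinate.

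The law of $(C,C',Y)$ is symmetric in $C$ and $C'$. Hence the second coordinate defines another valid model with the same $\mu$ and $p$. Since ILS does not succeed, there are $v,c,c'$ with $\rho^\star(c)=\rho^\star(c')$ and $p_v(\cdot\mid c)\ne p_v(\cdot\mid c')$. The two invariant predictors differ at $x=(c,c')$. ∎

### A.3 PROOF OF PROPOSITION 3.4

It suffices to show that the law of $C_T$ given $Y$ depends only on $Y_{B_m(T)}$, since the first round then splits nothing. In case 1, the pairs $(C_v,Y_v)$ are independent. In case 2, $B_m(T)=V$ for nonempty $T$. In case 3, $\mu$ cancels the softmax denominators, so
$$P(c,y)\propto\prod_u\exp\Big(\sum_v(\tilde A^k)_{vu}\,\psi(c_u)_{y_v}\Big).$$
Given $Y$, the $C_u$ are therefore independent, and the law of $C_u$ depends only on $Y_{B_k(u)}$. ∎

### A.4 PROOF OF THE COVERING IDENTITY (PROPOSITION 3.7)

Fix $U$ and $y$. Write $\mu_U=\mu_0(\cdot\mid U)$ and $g_v(c)=p_v(y\mid c)$.

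Choose a neighbor $o'$ of $o$, and call the distance from $o$ the *depth*. The *branch* consists of the nodes of depth at most $r-1$ whose path to $o$ avoids $o'$. Inside the branch, define:

- $T_1$, the nodes of depth less than $2k$;
- $T_2$, the nodes of depth at least $r-2k$;
- $T_0$, the nodes in neither $T_1$ nor $T_2$;
- $\mathcal I$, the nodes of depth between $k$ and $r-k-1$.

Then $B_k(\mathcal I)$ lies in the branch, $B_k(T_0)\subseteq\mathcal I$, and
$$\operatorname{dist}(T_1,T_2)\ge r-4k+1>2m+2k.\tag{12}$$

**Step 1: the two ends of the branch decouple.** Let
$$J(c_{T_1},c_{T_2})=\mathbb E\prod_{v\in\mathcal I}g_v,$$
where the features on $T_0$ are i.i.d. with law $\mu_U$. We claim that $J=J_1(c_{T_1})J_2(c_{T_2})$.

The set $T=T_1\cup T_2$ is admissible. Consider the events
$$\mathcal A_0=\{C_T\in U^T,\ Y\equiv y\text{ on }B_m(T)\},\qquad\mathcal A=\{C_W\in U^W,\ Y\equiv y\text{ on }B_m(T)\cup\mathcal I\}.$$
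By (12), the sets $B_{m+k}(T_1)$ and $B_{m+k}(T_2)$ are disjoint. So $C_{T_1}$ and $C_{T_2}$ are independent given $\mathcal A_0$. By (5), $C_T$ has the same law given $\mathcal A$ as given $\mathcal A_0$.

Given $\mathcal A$, the density of $C_T$ with respect to $\mu_U^T$ is proportional to
$$\mathbb E\Big[\prod_{v\in\mathcal I}g_v\prod_{v\in B_m(T_1)\setminus\mathcal I}g_v\prod_{v\in B_m(T_2)\setminus\mathcal I}g_v\ \Big|\ C_T\Big].$$
In this expectation the features are independent, with law $\mu_U$ on $W$ and $\mu_0$ elsewhere. Apart from $C_T$, the first product involves only features on $T_0$. The other two involve only features on $B_{m+k}(T_1)\setminus T_0$ and $B_{m+k}(T_2)\setminus T_0$, respectively. The expectation therefore equals $J\,O_1(c_{T_1})\,O_2(c_{T_2})$ for positive functions $O_1,O_2$. The density is a product, so $J$ is a product.

**Step 2: deep messages span at most a line.** Let $\mathcal S_0=U$. For $1\le l<k$, let $\mathcal S_l$ be the finite set of values of $\Psi_l$ on $d+1$ arguments from $\mathcal S_{l-1}$. A *state* is an element $s=(s^0,\dots,s^{k-1})$ of $\mathcal S=\prod_{l<k}\mathcal S_l$. Define
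$$w(s;t_1,\dots,t_d)=\mu_U(s^0)\;\Psi_k\big(s^{k-1},\{\!\{t_i^{k-1}\}\!\}\big)(y)\prod_{l=1}^{k-1}\mathbf 1\big[s^l=\Psi_l(s^{l-1},\{\!\{t_i^{l-1}\}\!\})\big].$$
Given the features, the indicators determine all states uniquely. Hence the left side of (8) equals
$$Z_H=\sum_{(s_v)}\ \prod_{v\in H}w\big(s_v;(s_u)_{u\sim v}\big).\tag{13}$$

On $\mathcal V_0=\mathbb R^{\mathcal S\times\mathcal S}$, define
$$\langle a,b\rangle=\sum_{s,t}a(s,t)b(t,s),$$
$$M(a_2,\dots,a_d)(s,t)=\sum_{t_2,\dots,t_d}w(s;t,t_2,\dots,t_d)\prod_{i=2}^d a_i(t_i,s).$$
The bilinear form is symmetric and nondegenerate. The multilinear form
$$\Lambda(a_1,\dots,a_d)=\langle a_1,M(a_2,\dots,a_d)\rangle$$
is symmetric, because $w$ is symmetric in $t_1,\dots,t_d$. Put
$$\mathcal V_{j+1}=\operatorname{span}M(\mathcal V_j,\dots,\mathcal V_j).$$
By induction these spaces decrease. We claim that $\dim\mathcal V_r\le1$.

By multilinearity, $\mathcal V_r$ is spanned by the vectors obtained by applying $M$ up the branch, with a point mass entering from each child of each node of depth $r-1$. These point masses prescribe the states at depths $r-1$ and $r$. The entry $(s,t)$ of such a vector is the total weight of the state assignments that meet these prescriptions and have $s_o=s$ and $s_{o'}=t$.

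Sum out the states, leaving only the features on the branch. The state and output of a node depend only on features and prescribed states within distance $k$. Hence the entry has the form
$$\mathbb E\Big[\alpha_{s,t}(C_{T_1})\prod_{v\in\mathcal I}g_v(C)\ \beta(C_{T_2})\Big],$$
with features i.i.d. from $\mu_U$. The factor $\alpha_{s,t}$ collects the constraint $s_o=s$ and the outputs at depths less than $k$. It does not depend on the point masses. The factor $\beta$ collects the constraints at the bottom and the outputs at depths at least $r-k$. It does not depend on $(s,t)$.

By Step 1, the entry equals $\mathbb E[\alpha_{s,t}J_1]\,\mathbb E[\beta J_2]$. All the spanning vectors are therefore multiples of one vector.

**Step 3: only one term of $Z_H$ survives.** Orient the edges of $H$ arbitrarily. Place the two factors of the tensor
$$\sum_{s,t}\delta_{(s,t)}\otimes\delta_{(t,s)}$$
at the two ends of each edge, and apply $\Lambda$ to the $d$ ends at each vertex. Multiplying over vertices and summing gives (13). This tensor equals $\sum_ie_i\otimes e^i$ for any basis $(e_i)$ of $\mathcal V_0$ with dual basis $(e^i)$ under $\langle\cdot,\cdot\rangle$.

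We use a standard fact, equivalent to the Bruhat decomposition. For any two chains of subspaces of a finite-dimensional space, there is a basis such that every subspace in either chain is spanned by part of it. Apply this to $(\mathcal V_j)_{j\le r}$ and $(\mathcal V_j^\perp)_{j\le r}$. Each $\mathcal V_j$ is spanned by some of the $e_i$. Since $\mathcal V_j=(\mathcal V_j^\perp)^\perp$, it is also spanned by some of the $e^i$. Thus, for $b\in\mathcal V_j$,
$$\langle e^i,b\rangle\ne0\ \Rightarrow\ e_i\in\mathcal V_j,\qquad\langle e_i,b\rangle\ne0\ \Rightarrow\ e^i\in\mathcal V_j.\tag{14}$$

Expand $Z_H$ in this basis. Each term assigns an index $i$ to every edge, with $e_i$ at one end and $e^i$ at the other. Consider a nonzero term, and suppose the vectors at all ends lie in $\mathcal V_j$ for some $j<r$.

Take any end, with vector $a_1$, and let $a_2,\dots,a_d$ be the other vectors at its vertex. Then $b=M(a_2,\dots,a_d)$ lies in $\mathcal V_{j+1}$, and $\langle a_1,b\rangle\ne0$. By (14), the vector at the opposite end of the edge lies in $\mathcal V_{j+1}$. Every end is opposite to some end, so all the vectors lie in $\mathcal V_{j+1}$. By induction from $j=0$, they all lie in $\mathcal V_r$.

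Since $Z_H>0$, a nonzero term exists. Since $\dim\mathcal V_r\le1$, it uses the unique index $i$ with $e_i\in\mathcal V_r$ on every edge, and $e^i=\omega e_i$ for a scalar $\omega$. There are $d|H|/2$ edges, so
$$Z_H=\omega^{d|H|/2}\,\Lambda(e_i,\dots,e_i)^{|H|}.$$
Taking absolute values gives (8) with $\lambda_y=|\omega|^{d/2}\,|\Lambda(e_i,\dots,e_i)|$. ∎

### A.5 PROOF OF THEOREM 3.6

Let $U$ be a cell of $\rho^\star$.

**Part 1.** Since $d$ is even, a single vertex with $d/2$ loops is $d$-regular. Applying (8) to it and summing over $y$ gives $\sum_y\lambda_y=1$.

On the clique $K_{d+1}$, all closed neighborhoods coincide. The first layer therefore gives the same state at every vertex, and so does each later layer. Let $F_y(c)$ be the common output probability of label $y$. By (8), $\lambda_y^{d+1}=\mathbb E F_y^{d+1}$. Jensen's inequality gives
$$1=\sum_y\big(\mathbb E F_y^{d+1}\big)^{1/(d+1)}\ \ge\ \sum_y\mathbb EF_y=1.$$
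Equality holds for every $y$, so each $F_y$ is constant on $U^{d+1}$. In particular, the inputs $c\equiv a$ and $c\equiv b$ give the same output for all $a,b\in U$. Hence $U$ is a singleton, and Proposition 3.2 gives $\kappa^\star=\phi$.

**Part 2.** Let $H$ be a disconnected $d$-regular multigraph on $d+1$ vertices. For even $d$, use only loops. For odd $d$, use a perfect matching and loops.

On $H$, the propagation matrix $((I+A_H)/(d+1))^k$ is doubly stochastic. The logits on $H$ therefore average to $\bar\psi=\sum_u\psi(c_u)/(d+1)$. On $K_{d+1}$, every vertex has logit $\bar\psi$.

The function $\log\operatorname{softmax}_y$ is concave, and strictly concave modulo constant vectors. So, for each input, the probability that all labels equal $y$ is at most as large on $H$ as on $K_{d+1}$.

Suppose $a,b\in U$ and $\psi(a)-\psi(b)$ is not a constant vector. The inequality is then strict when one component of $H$ has all features $a$ and another has all features $b$. Averaging over inputs contradicts (8). Thus $\psi$ is constant on each cell, modulo constant vectors. By (6), every $p_v$ is a function of $\rho^\star(c)$. ∎

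### A.6 PROOF OF THEOREM 3.8

Let $j\ge0$ be minimal with $(2j+1)k>m$. Then $(2j+1)k\le m+2k$, so some $v\in W$ is at distance $(2j+1)k$ from $o$.

Fix a label $y$ and a set $U\subseteq\mathcal C$ with $|U|\ge2$. Let $\nu_\theta$ be the law of $C$ given $C_W\in U^W$ and $Y\equiv y$ on $W\setminus\{v\}$. Define the matrix
$$Q_U(\theta)=\operatorname{Cov}_{\nu_\theta}\big(\psi(C_o),\,p_v(\cdot\mid C)\big).$$
If $U$ is a cell of $\rho^\star$, then (5) with $T=\{o\}$ makes $C_o$ and $Y_v$ independent under this conditioning. Hence $Q_U(\theta)=0$.

The map $Q_U$ is real-analytic, and there are finitely many sets $U$. A nonzero analytic function on a connected open set vanishes only on a null set. So it suffices to show that $Q_U\ne0$ in model (9) for small $\varepsilon>0$.

Put $\ell=|\mathcal Y|$, $\psi_u=\psi(C_u)$ and $\vartheta_w=\sum_u(\tilde A^k)_{wu}\psi_u$. Since $\vartheta_w$ has coordinate sum zero,
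$$\log\big(\ell\,p_w(y\mid C)\big)=\varepsilon\vartheta_{w,y}-\frac{\varepsilon^2}{2\ell}\|\vartheta_w\|^2+O(\varepsilon^3),\qquad p_v=\frac{\mathbf 1+\varepsilon\vartheta_v}{\ell}+O(\varepsilon^2).$$
In the full series, the coefficient of $\varepsilon^i$ is a homogeneous polynomial of degree $i$ in the vectors $\psi_u$ from one ball of radius $k$.

Let $\mathcal H=\sum_{w\in W\setminus\{v\}}\log(\ell\,p_w(y\mid C))$. The law $\nu_\theta$ is a product law tilted by $e^{\mathcal H}$. For small $\varepsilon$,
$$Q_U=\sum_{i\ge0}\frac1{i!}\operatorname{cum}\big(\psi_o,\,p_v,\,\underbrace{\mathcal H,\dots,\mathcal H}_{i}\big),$$
where the joint cumulants are taken under the product law.

Expand into monomials. A joint cumulant vanishes unless the node sets of its monomials form a connected family. Such a family must join $o$ to $B_k(v)$, which is at distance $2jk$. Each monomial of $\mathcal H$ spans distance at most $2k$, and has order at least $\varepsilon^2$ if it involves two nodes. The monomial from $p_v$ has order at least $\varepsilon$. So every nonzero term has order at least $\varepsilon^{2j+1}$.

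At this order, the terms are chains $o=u_0,u_1,\dots,u_j$ with $\operatorname{dist}(o,u_i)=2ik$. A chain consists of the linear term of $p_v$ at $u_j$ and the bilinear terms
$$-\frac{\varepsilon^2}{\ell}\,\Gamma_{u_{i-1}u_i}\,\psi_{u_{i-1}}^\top\psi_{u_i},\qquad\Gamma_{uu'}=\sum_{w\in W\setminus\{v\}}(\tilde A^k)_{wu}(\tilde A^k)_{wu'}.$$
The $j!$ orderings of the bilinear terms cancel the factor $1/j!$.

Replacing any occurrence of a $\psi_{u_i}$ by its mean disconnects the chain, so we may center all of them. Every nonempty proper subfamily of the centered chain contains a variable that occurs only once, and so has zero moment. The cumulant of the chain therefore equals its moment, which is $\Sigma^{j+1}$ with $\Sigma=\operatorname{Cov}_{\mu_0(\cdot\mid U)}(\psi)$. Thus
$$Q_U=\frac{(-1)^j\varepsilon^{2j+1}}{\ell^{\,j+1}}\Big(\sum_{\text{chains}}(\tilde A^k)_{vu_j}\prod_{i=1}^j\Gamma_{u_{i-1}u_i}\Big)\Sigma^{j+1}+O(\varepsilon^{2j+2}).$$
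All summands are nonnegative, and a chain along a geodesic from $o$ to $v$ gives a positive one. Since $\psi$ is injective, $\Sigma$ is a nonzero symmetric matrix, so $\Sigma^{j+1}\ne0$. ∎

### A.7 PROOFS OF THEOREM 4.1 AND COROLLARY 4.2

**Theorem 4.1.** Condition on $E$. All bounds below are uniform in its value.

The data in window $i$ depend only on causal features and independent noise in $B_{R+m+k}(o_i)$. The windows are therefore independent. Let $P_i$ be their laws, and put $\bar P=\frac1n\sum_iP_i$.

The $P_i$ share one marginal $P_0$ of $(C_W,Y_W)$. For admissible $T$,
$$P_i(x_T,c_W,y_W)=P_0(c_W,y_W)\,q_{i,T}(x_T\mid c_T,y_{B_m(T)})$$
for a kernel $q_{i,T}$. Averaging over $i$ preserves this form. So $\bar P$ satisfies (10), and hence (11), with the right side of (11) computed from $P_0$.

Every atom of $\bar P$ has mass at least $b_0=\eta^{3|W|}$, and there are $K=(|\mathcal X||\mathcal Y|)^{|W|}$ atoms. Hoeffding's inequality and a union bound give
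$$\Pr\big(\|\hat P-\bar P\|_1>\xi\big)\le2K\exp(-2n\xi^2/K^2).\tag{15}$$
If $\|\hat P-\bar P\|_1\le\xi<b_0$, every conditional probability is estimated within $2\xi/b_0$. Take $\xi=b_0\tau/4$. With probability at least $1-c_1e^{-c_2\sqrt n}$, every discrepancy of every encoder is then estimated within $\tau$.

Work on this event, and suppose the current encoder is a function of $\phi$. By (11), features with the same causal value have true discrepancy zero, so they are linked. Part 1 follows by induction.

If $\gamma>2\tau$, then along the population iteration a pair in a common cell is linked exactly when its true discrepancy is zero. Part 2 follows by induction.

If ILS also succeeds, then under $\bar P$ the law of $Y_o$ given $\kappa^\star(X)_{B_k(o)}$ is $f_o$. Applying (15) with $\xi=K\sqrt{\log(2K/\delta)/(2n)}$ proves the last bound. ∎

**Corollary 4.2.** Take $R=3m+6k$. With degrees at most $d$, each ball of radius $R+m+k+1$ meets a bounded number of other such balls. There are also finitely many rooted isomorphism types, so the probabilities in $\mu_0$ and $p_v$ have a positive lower bound that does not depend on $G$.

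In case 1, greedy selection gives $n\ge c'N$ disjoint tree-like balls, for a constant $c'>0$. Theorem 3.6 gives $\kappa^\star=\phi$.

In case 2, select $n\ge c'N$ disjoint balls of the most frequent type. For large $N$, connectedness and the degree bound ensure that every node has another at distance $m+2k$. The law of $(C_W,Y_W)$ depends on $G$ only through the type. Theorem 3.8 therefore gives $\kappa^\star=\phi$ outside a finite union of null sets.

In both cases, $\gamma$ is bounded below by its minimum over the finitely many types. Theorem 4.1 completes the proof. ∎
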